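# Rare ties and the cost of AEMS2 planning in forgetting POMDPs with typical rewards

Claude

*Autonomous unpublished manuscript*

**Abstract— Guarantees for online planning in partially observable Markov decision processes (POMDPs) depend on how many policies are nearly optimal, which is seldom known. We bound this quantity for finite POMDPs whose filter forgets its initial belief, including all those with positive transition probabilities. Fix the dynamics and the discount γ, and exclude a set of reward tables of Hausdorff codimension at least one. Then along every history, at all but a vanishing fraction of steps, at most K ≤ 1/(1−γ) actions are nearly optimal, however many are available. Here K = 1 unless two optimal policies with different first actions earn the same under every reward table. This is impossible if γ < 1/2, or for any γ if the state includes a clock of long enough period. When K = 1, the complexity exponent of Anytime Error Minimization Search 2 (AEMS2), from the worst initial belief, is at most that of evaluating a known optimal policy. If the leaf upper bound is uniformly loose, no tree search using it has a smaller exponent. Also when K = 1, a sampling planner attains any exponent above 2.**

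## I. Introduction

An online planner for a partially observable Markov decision process (POMDP) chooses each action by searching a tree of future actions and observations [3]. With M actions and N observations, this tree has branching factor MN. Anytime Error Minimization Search 2 (AEMS2) [2] usually explores much less, and later search heuristics have had trouble improving on it.

Páll, Tamás and Buşoniu [1] set out to explain this success. They bounded the error of AEMS2 through a near-optimality exponent, which counts the nodes that matter to near-optimal policies. They evaluated the exponent only in stylized cases, and left realistic models and the effect of the leaf bounds open. In their robotic task they measured a branching factor of 2.23, where MN = 21 and N = 3. This raises the question of whether it is typical for the branching over actions to disappear.

There are two obstacles to proving that it is. First, ties cannot be perturbed away, since they occur wherever the optimal action changes in the belief simplex. Second, a finite POMDP has only finitely many reward parameters, and all the nodes of the infinite tree share them.

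Our first contribution is that ties are nevertheless typically *rare along every history*. We assume that the filter forgets its initial belief, and exclude from a D-dimensional family of rewards a set of Hausdorff dimension at most D−1. Then more than K actions are nearly optimal only at a vanishing fraction of steps (Theorem 5), and AEMS2 has branching factor at most KN (Theorem 7). The number K counts the first actions of optimal policies that no reward parameter can tell apart. It is at most 1/(1−γ). It equals 1 if γ < 1/2, or for any γ if the current states are revisited slowly enough, which adding a clock to the model ensures.

Our second contribution concerns the case K = 1, under the same assumptions. The exponent of AEMS2, taken from the worst initial belief, is then at most that of evaluating a known optimal policy. If the leaf upper bound is uniformly loose, the two exponents are equal, and no other expansion rule does better (Theorem 9). Sampling reduces the exponent to any number above 2, whatever M, N and γ are (Theorem 10). These results are asymptotic, with non-explicit constants. For γ ≥ 1/2, we do not know whether K = 1 holds for typical dynamics.

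The closest analyses are [1], [4], [5]. Like [1], [5], the sample bounds in [6], [7] are stated in terms of near-optimal sets or action gaps, which they take as given. Covering numbers [9] and filter stability [10], [11] give guarantees for all rewards, by merging beliefs or truncating histories. Random objectives are known to isolate the optimum in discrete optimization [12], using an independent coefficient for each decision. Typical objectives also have simple optimizers in ergodic optimization [13], [14], where the perturbations range over a function space. Our proof combines a quantitative form of the classical thinness of the singular set of a convex function [15] with the block approximation used in universal source coding [16].

Section II gives the background, Section III studies ties, and Section IV derives the planning guarantees. Section V gives examples, and Section VI concludes.

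## II. Background

### A. Partially observable Markov decision processes

We largely follow the notation of [1]. The sets S, U, Z of states, actions and observations are finite, with M = |U|. The model has transition probabilities $T(s,u,s')$, observation probabilities $O(s',u,z)$, rewards $R(s,u)\in[0,1]$, and discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$.

A *history* w is a word over the alphabet $\Sigma=U\times Z$. Let $P(w\mid x)$ be the probability of its observations when its actions are applied from belief x. If this is positive, w is *feasible* from x, and xw denotes the updated belief. The *weight* of w is
$$\omega(x,w)=\gamma^{|w|}P(w\mid x).$$
Weights multiply under concatenation.

All beliefs lie in a fixed compact set X that is closed under feasible updates, for instance the whole simplex. Let N be the largest number of observations that have positive probability after one action from one belief in X.

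A *policy* h assigns an action to every finite observation sequence, so it can be run from any belief. Policies form a compact space in the product topology. The value $v(x,h)\in[0,H]$ is jointly continuous, and linear in x. Let $V^*(x)$ be its maximum over h, and $Q^*(x,u)$ its maximum over policies starting with u. A policy is *g-optimal* at x if $v(x,h)\ge V^*(x)-g$. The g-optimal actions are
$$U_g(x)=\{u:\ Q^*(x,u)\ge V^*(x)-g\}.$$
A feasible history is *g-admissible* if each of its actions is g-optimal at the belief where it is taken.

### B. Algorithm: AEMS2

AEMS2 grows a tree whose nodes y are feasible histories from the current belief $x_0$, with beliefs $x(y)$ and weights $\omega(y)$. *Expanding* a leaf reveals its expected rewards, and adds all its children with their probabilities. The leaves carry bounds
$$0\le\underline V\le V^*\le\bar V\le H.$$
Bellman backups of these bounds give $l(y)\le V^*(x(y))\le b(y)$ at every node.

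A *tree policy* h chooses one action at each inner node that it reaches. Let L(h) and B(h) be its values with terminal payoffs $\underline V$ and $\bar V$ at its leaves $\mathcal L(h)$. Then
$$\delta(h):=B(h)-L(h)=\sum_{y\in\mathcal L(h)}c(y),\qquad c(y)=\omega(y)\,[\bar V-\underline V](x(y)).$$

The *optimistic policy* $h^\dagger$ takes a maximizing action in each b-backup. At every iteration, AEMS2 expands a leaf $y^\dagger$ of $h^\dagger$ with the largest contribution c(y).

Let $n(\varepsilon)$ be the number of expansions made before $\delta(h^\dagger)\le\varepsilon$ first holds, maximized over $x_0\in X$ and over tie-breaking rules. At that moment the root bounds differ by at most ε. If $\underline V$ is consistent, meaning that a backup never decreases it, then every larger budget returns an ε-optimal policy [1, Theorem 2].

## III. Ties under Typical Rewards

We need one assumption on the dynamics.

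*Assumption 1 (forgetting):* There are $C_0$ and $\lambda\in(0,1)$ such that $\|xw-x'w\|_1\le C_0\lambda^{|w|}$ whenever w is feasible from both $x,x'\in X$.

This holds for any sensor if all $T(s,u,s')\ge t>0$, by a standard argument [17]. Given w, the hidden state is a Markov chain whose j-th kernel is proportional to $T(s,u_j,s')\phi_j(s')$, where $\phi_j$ is the likelihood of the observations from step j on. Every row of this kernel dominates $t\phi_j/\|\phi_j\|_1$. Hence $\|xw-x'w\|_1\le2(1-t)^{|w|}$.

To describe the rewards, fix a base table $R_0$ and a partition $\mathcal P$ of S, and set
$$R_\theta(s,u)=R_0(s,u)+\theta(A,u)\quad\text{for }s\in A\in\mathcal P.$$
The parameter θ ranges over a compact box $\Theta\subset\mathbb R^D$, $D=|\mathcal P|M$, with nonempty interior, on which the rewards lie in [0,1]. The partition into singletons gives all reward tables. The one-cell partition varies only the price of each action. We usually omit the dependence of values on θ.

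Let $m(x,h)\in\mathbb R^D$ list the expected discounted number of uses of each action in each cell. It is continuous, nonnegative and linear in x, and its entries sum to H. Moreover,
$$v_{\theta'}(x,h)-v_\theta(x,h)=(\theta'-\theta)\cdot m(x,h).\tag{1}$$

Define the *twin number* $K(\theta)\ge1$ as the largest number of policies that, at some common $x\in X$, are all optimal, have pairwise different first actions, and have the same vector m(x,h). For the partition into singletons, K = 1 says that two optimal policies with different first actions never earn the same under all reward tables. Ordinary ties are allowed.

*Proposition 2:* Let G(x,A) be the largest expected discounted number of visits to $A\subseteq S$ from x. Then for all θ,
$$K(\theta)\le\sup_{x\in X}\ \min_A\ \frac{G(x,A)}{x(A)}\le\frac1{1-\gamma},$$
where A ranges over the unions of cells with $x(A)>0$.

*Proof:* Suppose K policies with different first actions share the vector m at x. Each of their first actions has count at least x(A) in A. Summing over these actions gives $Kx(A)\le G(x,A)$. For the second inequality, take A = S. ■

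Thus K = 1 for all θ in each of the following cases.

- **Short horizon.** The discount satisfies $\gamma<1/2$.
- **Diffuse dynamics and an informative sensor.** The cells are singletons, all $T(s,u,s')\le t_1$, every belief in X has an entry at least $t_2$, and $\gamma t_1<(1-\gamma)t_2$.
- **A clock.** The state contains a known counter modulo J, with $\gamma^J<1/2$, and the counter is constant on each cell. Taking for A the current counter value gives $K\le1/(1-\gamma^J)<2$.

A counter reported in the observation can be added to any model. This preserves its values, N, and Assumption 1.

We now turn to the frequency of ties. Call x a *(c,g)-conflict* if two g-optimal policies at x satisfy $\|m(x,h)-m(x,h')\|_\infty\ge c$. For fixed c > 0, define
$$\Theta_w=\{\theta\in\Theta:\ xw\text{ is a }(c,\lambda^{|w|})\text{-conflict for some }x\in X\text{ from which }w\text{ is feasible}\}.$$
Since X is closed under updates,
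$$\Theta_{aw}\subseteq\Theta_w\quad\text{for every letter }a.\tag{2}$$
A *k-cube* is a half-open cube of the standard grid of side $\lambda^k$ in $\mathbb R^D$.

*Lemma 3:* Under Assumption 1, for each c > 0 there is $C_1$ such that every $\Theta_w$ with $|w|=k$ meets at most $C_1\lambda^{-k(D-1)}$ k-cubes.

*Proof:* Put $r=\lambda^k$. We may assume $2HC_0r\le c/2$, since $C_1$ can absorb the finitely many other k. If w is feasible from no belief, then $\Theta_w$ is empty. Otherwise fix one belief $\bar x=x'w$, and define
$$f(\theta)=\max_h v_\theta(\bar x,h),\qquad\theta\in\mathbb R^D.$$
By (1), f is convex and H-Lipschitz in the sup norm, and its slopes along each axis lie in [0,H].

Take $\theta\in\Theta_w$, witnessed by policies h, h′, and let $\bar\theta$ be the center of its k-cube. Replacing the witnessing belief by $\bar x$ changes each value and each count by at most $HC_0r$. Replacing θ by $\bar\theta$ changes each value by at most Hr/2. So at $(\bar x,\bar\theta)$ both policies are $C_2r$-optimal, where $C_2=1+2HC_0+H$. After possibly exchanging them, some coordinate i satisfies $m_i(\bar x,h)-m_i(\bar x,h')\ge c/2$.

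Let $j=\lceil8C_2/c\rceil$ and $\ell=jr$. Using h at $\bar\theta+\ell e_i$ and h′ at $\bar\theta-\ell e_i$, we obtain
$$f(\bar\theta+\ell e_i)+f(\bar\theta-\ell e_i)-2f(\bar\theta)\ \ge\ \ell c/2-2C_2r\ \ge\ \ell c/4.\tag{3}$$

The cube centers on a line parallel to $e_i$ split into j progressions of step ℓ. Along each progression, the second differences are nonnegative and telescope to at most ℓH. Hence at most $4jH/c$ centers on the line satisfy (3). For each i, only $O(r^{-(D-1)})$ such lines pass through cubes that meet Θ. ■

A union bound over all words would multiply this estimate by $|\Sigma|^k$, which in general makes it useless. The next lemma avoids that loss. If conflicts are frequent for θ, then some stationary source produces them with positive probability. That source depends on θ, but one of countably many fixed sources approximates it up to an arbitrarily small exponential factor.

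*Lemma 4:* Let sets $\Theta_w\subseteq\Theta$ satisfy (2) and the covering bound of Lemma 3. Then the following holds for all θ outside a set of Hausdorff dimension at most D−1. For each η > 0 there is k such that, in any word of any length d, at most ηd of the length-k windows w satisfy $\theta\in\Theta_w$.

*Proof:* Write $F_k(\theta)=\{w\in\Sigma^k:\theta\in\Theta_w\}$. Let q range over the countably many strictly positive rational distributions on the sets $\Sigma^j$, $j\ge1$. For k a multiple of j, let $q_k$ be the law of k/j independent blocks drawn from q. For ξ > 0, define
$$E(q,\xi)=\{\theta:\ q_k(F_k(\theta))\ge e^{-\xi k}\text{ for infinitely many multiples }k\text{ of }j\}.$$

If a k-cube I contains some θ with $q_k(F_k(\theta))\ge e^{-\xi k}$, then
$$\sum_{w\in\Sigma^k}q_k(w)\,\mathbf 1[\Theta_w\cap I\ne\emptyset]\ge e^{-\xi k}.$$
The left side, summed over all I, is at most $C_1\lambda^{-k(D-1)}$. So there are at most $C_1e^{\xi k}\lambda^{-k(D-1)}$ such cubes. For every $k_0$, those with $k\ge k_0$ cover $E(q,\xi)$, and therefore
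$$\dim E(q,\xi)\le D-1+\xi/\log(1/\lambda).$$
It follows that $E'=\bigcap_{\xi>0}\bigcup_qE(q,\xi)$ has dimension at most D−1.

Suppose the conclusion fails for some θ and η. We show that $\theta\in E'$. For each k there is a word, of some length d, with more than ηd windows in $F_k(\theta)$. Repeat it periodically and choose a uniformly random origin. This gives a stationary law on $\Sigma^{\mathbb Z}$ under which $F_k(\theta)$ has probability at least η. By (2), so does $F_{k'}(\theta)$ for every $k'\le k$. A weak limit point of these laws is stationary, and its k-letter marginals $\nu_k$ satisfy
$$\nu_k(F_k(\theta))\ge\eta\quad\text{for all }k.\tag{4}$$

Let $\mathcal H=\lim_k\mathrm{Ent}(\nu_k)/k=\inf_k\mathrm{Ent}(\nu_k)/k$ be its entropy rate. Given ξ > 0, choose j large, and then q close to $\nu_j$, so that
$$-\sum_{w\in\Sigma^j}\nu_j(w)\log q(w)\le j(\mathcal H+\eta\xi/2).$$
By stationarity, for every multiple k of j the relative entropy satisfies
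$$\mathrm{KL}(\nu_k\|q_k)\le-k\mathcal H+k(\mathcal H+\eta\xi/2)=k\eta\xi/2.$$

For any event F, the data processing inequality gives
$$\mathrm{KL}(\nu_k\|q_k)\ge\nu_k(F)\log(1/q_k(F))-\log2.$$
Together with (4), this yields
$$\log\frac1{q_k(F_k(\theta))}\le\frac{\xi k}2+\frac{\log2}\eta,$$
which is at most ξk for large k. So $\theta\in E(q,\xi)$. Since ξ was arbitrary, $\theta\in E'$. ■

*Theorem 5:* Under Assumption 1, there is a set $E\subset\Theta$ of Hausdorff dimension at most D−1, hence of Lebesgue measure zero, with the following property. For every $\theta\notin E$ and η > 0 there are g > 0 and k such that the beliefs $x_0,x_1,\dots$ along any feasible history from any $x_0\in X$ satisfy
$$\#\{t<d:\ |U_g(x_t)|>K(\theta)\}\le\eta d+k\quad\text{for all }d.\tag{5}$$

*Proof:* Let E be the union of the exceptional sets of Lemma 4 for $c=1,\frac12,\frac13,\dots$. Fix $\theta\notin E$ and write K = K(θ).

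We claim that one of these values c has the following property: whenever $g\le c$ and $|U_g(x)|>K$, the belief x is a (c,g)-conflict. Otherwise, for every n there would be a belief with K+1 policies that are (1/n)-optimal, have different first actions, and have count vectors within 1/n of each other. By compactness, a subsequence converges to a belief with K+1 optimal policies that have different first actions and equal counts. This contradicts the definition of K.

For this c and the given η, take k from Lemma 4, and put $g=\min(c,\lambda^k)$. If $t\ge k$ and $|U_g(x_t)|>K$, then $x_t$ is a $(c,\lambda^k)$-conflict. Hence $\theta\in\Theta_w$ for the window w that leads from $x_{t-k}$ to $x_t$. Lemma 4 allows at most ηd such times, and there are k earlier times. ■

Bound (5) also covers histories of very small probability. This matters because a search tree contains many of them.

## IV. Performance Analysis

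### A. Branching factor and exponent of AEMS2

We first show that AEMS2 never searches far below a clearly suboptimal action.

*Lemma 6:* For every g > 0 there is $j_0=j_0(g,\gamma,N)$ such that every node of the AEMS2 tree is a g-admissible history followed by at most $j_0$ letters.

*Proof:* Let $y^\dagger$ be the node being expanded. Let y be its ancestor $j\ge1$ levels up, and u the action taken at y on the path. Let h be the part of $h^\dagger$ below y, with values and weights measured from y. Then
$$V^*(x(y))\le b(y)=B(h)=L(h)+\delta(h)\le Q^*(x(y),u)+\delta(h).$$

No leaf of h contributes more than $y^\dagger$, whose contribution is at most $H\gamma^j$. For any i, at most $N^i$ leaves of h have depth less than i, and the others contribute at most $H\gamma^i$ in total. So
$$\delta(h)\le H(\gamma^i+N^i\gamma^j).$$
Choose i with $H\gamma^i\le g/2$. Then $u\in U_g(x(y))$ as soon as $HN^i\gamma^j\le g/2$. This proves the claim for expanded nodes, and one more letter accounts for their children. ■

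*Theorem 7:* Under Assumption 1, let $\theta\notin E$. For any leaf bounds, any budget and any $x_0\in X$, the AEMS2 tree has at most $(K(\theta)N)^d e^{o(d)}$ nodes at depth d, with o(d) uniform in these choices. In particular, its asymptotic branching factor is at most $N/(1-\gamma)$, regardless of M.

*Proof:* Fix η, and take g, k from Theorem 5. By induction on d, the products $\prod_{t<d}(N|U_g(x_t)|)^{-1}$ sum to at most 1 over the g-admissible histories of length d. By (5), each product is at least $(KN)^{-d}M^{-\eta d-k}$. So there are at most $(KN)^dM^{\eta d+k}$ such histories. Lemma 6 adds a factor of at most $(MN)^{j_0}$, and η is arbitrary. ■

To find the exact exponent, we compare planning with evaluation. Fix an optimal stationary policy $\pi:X\to U$. For each x, consider the finite tree policies that follow π and whose leaves have total weight at most ε. Let $n_\pi(\varepsilon)$ be the smallest number of inner nodes of such a tree policy, maximized over $x\in X$. This is the cost of evaluating π by tree expansion when π is given.

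For $\sigma\in(0,1]$, define
$$\Psi_d(\sigma)=\sup_{x\in X}\ \sum_{|w|=d,\ w\text{ follows }\pi}\omega(x,w)^\sigma,\qquad\Phi(\sigma)=\lim_{d\to\infty}\frac1d\log\Psi_d(\sigma).$$
The limit is a pressure in the sense of dynamical systems, and it exists by submultiplicativity. Since weights at depth d are at most $\gamma^d$, Φ is strictly decreasing. Hölder's inequality gives $\Psi_d(\sigma)\le(\gamma^\sigma N^{1-\sigma})^d$. So we can define
$$\sigma^\circ=\inf\{\sigma:\Phi(\sigma)<0\}<1,\qquad\beta^\circ=\frac{\sigma^\circ}{1-\sigma^\circ}\le\frac{\log N}{\log(1/\gamma)}.\tag{6}$$

*Proposition 8:* For $\varepsilon\in(0,1)$, we have $n_\pi(\varepsilon)\ge2^{-1-\beta^\circ}N^{-1}\varepsilon^{-\beta^\circ}$. Moreover, $n_\pi(\varepsilon)=O(\varepsilon^{-\beta})$ for every $\beta>\beta^\circ$.

*Proof:* For $\sigma\in(\sigma^\circ,1)$, the sum of $\omega^\sigma$ over the whole tree of π is at most some C, uniformly in x. Expand the nodes of weight at least r. There are at most $Cr^{-\sigma}$ of them, and the leaves have total weight at most $Cr^{1-\sigma}$. Setting the latter equal to ε gives the upper bound.

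The lower bound is trivial if $\sigma^\circ=0$. Otherwise let $0<\sigma<\sigma^\circ$ and $n=n_\pi(\varepsilon)$, and suppose that $(Nn)^{1-\sigma}\varepsilon^\sigma\le1/2$. Each minimal tree policy has at most Nn leaves. By Hölder's inequality, their σ-th powers of weights sum to at most 1/2.

Let $A_d$ be the supremum over x of $\sum\omega^\sigma$, taken over the nodes of depth at most d in the tree of π. Splitting this tree at the leaves of the minimal tree policy gives $A_d\le n+A_d/2$. So $A_d\le2n$ for all d, and $\Phi(\sigma)\le0$. As Φ is strictly decreasing, this contradicts $\sigma<\sigma^\circ$. Hence $(Nn)^{1-\sigma}\varepsilon^\sigma>1/2$, and we let $\sigma\uparrow\sigma^\circ$. ■

*Theorem 9:* Under Assumption 1, let $\theta\notin E$ and K(θ) = 1. Then $\beta^\circ$ does not depend on the choice of π, and:

(i) For any leaf bounds, AEMS2 satisfies $n(\varepsilon)=O(\varepsilon^{-\beta})$ for every $\beta>\beta^\circ$.

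(ii) Suppose that $\bar V\ge V^*+\kappa$ on X for some κ > 0. For every ε < κ there is $x_0\in X$ from which every tree with $b(\mathrm{root})\le V^*(x_0)+\varepsilon$ has at least $2^{-1-\beta^\circ}N^{-1}(\kappa/\varepsilon)^{\beta^\circ}$ expanded nodes. Consequently $n(\varepsilon)=\varepsilon^{-\beta^\circ+o(1)}$, and no expansion rule has a smaller exponent.

*Proof:* Fix $\sigma\in(\sigma^\circ,1)$. There are $A\ge1$ and $\mu\in(0,1]$ with $\Psi_d(\sigma)\le Ae^{-2\mu d}$ for all d. Put $\Lambda=AMNe^{2\mu}$, and choose η > 0 with $\eta\log(2\Lambda/\mu)\le\mu/2$. Then take g, k from Theorem 5.

A g-admissible history can deviate from π only where $|U_g|\ge2$. By (5), one of length d has at most $\eta d+k$ deviations. Fix a set of j deviation times. The corresponding histories consist of j+1 segments that follow π, separated by j single letters. Their sum of $\omega^\sigma$ is therefore at most
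$$A^{j+1}e^{-2\mu(d-j)}(MN)^j=Ae^{-2\mu d}\Lambda^j.$$
Moreover,
$$\sum_{j\le\eta d+k}\binom dj\Lambda^j\le(2\Lambda/\mu)^{\eta d+k}(1+\mu/2)^d\le(2\Lambda/\mu)^ke^{\mu d}.$$

So the sum of $\omega^\sigma$ over all g-admissible histories of length d is $O(e^{-\mu d})$, uniformly in $x_0$. These include the histories of every other optimal stationary policy. By symmetry, $\sigma^\circ$ is the same for all such policies.

Summing over d and applying Lemma 6, we find C such that every AEMS2 tree satisfies
$$\sum_y\omega(y)^\sigma\le C.\tag{7}$$
At any iteration with $\delta(h^\dagger)>\varepsilon$, the choice of $y^\dagger$ and the bound $c(y)\le H\omega(y)$ give
$$\varepsilon<c(y^\dagger)^{1-\sigma}\sum_{y\in\mathcal L(h^\dagger)}c(y)^\sigma\le HC\,\omega(y^\dagger)^{1-\sigma}.$$
By (7), at most $C(HC/\varepsilon)^{\sigma/(1-\sigma)}$ nodes are this heavy. This proves (i).

For (ii), take any tree and let h follow π in it. Since π is optimal,
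$$b(\mathrm{root})\ge B(h)\ge V^*(x_0)+\kappa\sum_{y\in\mathcal L(h)}\omega(y).$$
So the leaves of h have total weight at most ε/κ, and Proposition 8 applies. The bound covers AEMS2 itself, because $b(\mathrm{root})-V^*(x_0)\le\delta(h^\dagger)$. ■

In this setting, the theorem addresses both questions of [1]. A planner that uses the same tree and leaf bounds cannot improve the exponent of AEMS2, even if it is told the optimal policy. Informed bounds can improve the exponent only if $\inf_X(\bar V-V^*)=0$. The lower bound does not cover planners that share bounds between nodes, or planners that sample.

### B. A sampling planner

In general MDPs, every black-box planner has a worst-case exponent of order at least $1/\log(1/\gamma)$, even with two actions [8]. Rare ties remove this dependence on γ. Between ties, planning reduces to simulation, as observed in [6]. At ties we use multilevel Monte Carlo [18], in a nested form similar to [19].

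*Theorem 10:* For each p > 2 there is a randomized planner, accessing the model only through expansions, whose estimates satisfy $\mathbb E\max_u|\hat Q(u)-Q^*(x_0,u)|\le\varepsilon$ for a given $\varepsilon\in(0,1)$. Under Assumption 1, if $\theta\notin E$ and K(θ) = 1, it uses at most $\varepsilon^{-p-o(1)}$ expansions, uniformly in $x_0\in X$.

*Proof:* Let $d=\lceil\log(2H/\varepsilon)/\log(1/\gamma)\rceil$ and $d'=\lceil\sqrt d\rceil$. At each visited node other than the root, *screen* the actions by an exhaustive lookahead of depth d′, and keep those within $H\gamma^{d'}$ of the best. A screening costs $\varepsilon^{-o(1)}$ expansions. It keeps all optimal actions, and only $2H\gamma^{d'}$-optimal ones. At the root, keep all actions.

Let W denote the optimal values when only kept actions are allowed and rewards stop at depth d. At the root, $|W(y,u)-Q^*(x_0,u)|\le\varepsilon/2$. Call *forks* the root and the nodes of depth less than d that keep several actions.

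A *simulation* from a fork y applies a kept action u, and then follows the unique kept actions until it reaches a node y′ that is a fork or has depth d. If it lasts τ steps and collects discounted reward r, then
$$W(y,u)=\mathbb E[r+\gamma^\tau W(y')],\qquad W(y)=\max_uW(y,u).$$

By backward induction on depth, we construct estimators $\hat W_j(y)$, $j\ge0$, with root mean square error at most $H2^{-j}$. Set $\hat W_j(y)=0$ if j = 0 or y has depth d. Otherwise let $p'=(p+2)/2$ and $j'=j+j_1$, with the constant $j_1$ chosen below.

For each kept action u and each $i=0,\dots,j'$, average $n_i=\lceil2^{p'(j'-i)}\rceil$ independent copies of $Y_i$, where
$$Y_0=r,\qquad Y_i=\gamma^\tau\big(\hat W_i(y')-\hat W_{i-1}(y')\big)\quad(i\ge1).$$
Each copy uses a new simulation. Let $\hat W_j(y,u)$ be the sum of these averages over i, and $\hat W_j(y)$ its maximum over u.

The means telescope, so the bias of $\hat W_j(y,u)$ is at most $H2^{-j'}$. Since $\mathbb EY_i^2\le9H^24^{-i}$, its variance is at most
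$$9H^24^{-j'}/(1-2^{2-p'}).$$
For a suitable $j_1=j_1(p,M)$, the mean square errors therefore sum over u to at most $H^24^{-j}$. This sum bounds the mean square of the largest error, which completes the induction. At the root, take $j=\lceil\log_2(2H/\varepsilon)\rceil$ and return $\hat Q(u)=\hat W_j(y,u)$.

Suppose that every path from y meets at most f forks. We claim that $\hat W_j(y)$ uses at most $C_3^f2^{pj}$ simulations, for some $C_3=C_3(p,M)\ge1$. This is trivial for f = 0. By induction on f, the number is at most
$$M\sum_{i=0}^{j'}n_i\,(1+2C_3^{f-1}2^{pi})\le\frac{6M2^{pj_1}}{1-2^{p'-p}}\,C_3^{f-1}2^{pj},$$
and we take $C_3$ to be the displayed fraction.

Finally, $2H\gamma^{d'}\to0$ as ε → 0. So Theorem 5 gives f = o(d) at the root, and $C_3^f=\varepsilon^{-o(1)}$. Each simulation needs at most d screenings. ■

## V. Examples

### A. Home assistance with changing switches

The task of [1] has M = 7, N = 3 and γ = 0.95. Its authors propose letting switches be turned back on. Consider the version in which, at every step, each switch also toggles independently with some probability in (0,1). Include the known robot location in the observation. All transitions between switch configurations are then positive. The argument following Assumption 1 applies from the second step on, so the model forgets.

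Proposition 2 alone does not give K = 1 here, because the robot can stay in place. So add a clock of period 14, noting that $0.95^{14}<1/2$. Rescale the rewards into (0,1), and perturb the price of each action at each clock value by an arbitrarily small amount.

For almost every choice of these 98 numbers, the branching factor of AEMS2 is at most 3, against 21 for exhaustive search. Its exponent is below 21.5, against about 59.4. The original task, with static switches, is not covered.

### B. Role of the assumptions

In each example below, $\beta^\circ=0$, but several actions tie forever along exponentially many histories. If $\bar V\ge V^*+\kappa$, the proof of Theorem 9(ii) shows that every node of weight above ε/κ on such a history must be expanded. The planning exponent is then positive.

*The dimension D−1 cannot be lowered.* Take one state, one observation, two actions and γ < 1/2. Then D = 2 and K = 1. The actions tie forever on the line where their rewards are equal.

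*Forgetting cannot be dropped.* Take a hidden bit that never changes, one observation, γ < 1/2, and two actions, each better for one value of the bit. Let X be the whole simplex. For an open set of reward tables, the actions tie at some belief, and this belief never moves.

*For action prices, the bound on K is sharp.* Let $2\le M<1/(1-\gamma)$, use the one-cell partition, and take fully observed states $0,1,\dots,M$. Each state $j\ge1$ is absorbing, with base reward 1/2 for action j and 1/4 for the others. In state 0, action i has base reward 1/2. It moves to each $j\notin\{0,i\}$ with probability $(1-\gamma)/\gamma$, and stays in 0 with the remaining probability t > 0. For all $\|\theta\|_\infty<1/8$,
$$Q^*(0,i)=\sum_{j=1}^M\left(\tfrac12+\theta_j\right)+\gamma tV^*(0),$$
which does not depend on i. So for an open set of prices, all M actions tie for as long as the state remains 0.

## VI. Conclusions and Future Work

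In a finite POMDP with a forgetting filter and typical rewards, near-ties among more than $K\le1/(1-\gamma)$ actions are rare along every history. When K = 1, the exponent of AEMS2 from the worst initial belief is at most that of policy evaluation, and it is optimal among tree searches with a uniformly loose upper bound. Sampling then attains any exponent above 2.

The main open question is whether K = 1 holds for almost all dynamics and rewards when γ ≥ 1/2, without a clock. It would also be useful to make the constants in Theorem 5 explicit, and to treat static hidden states from a fixed initial belief.
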